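# The Smallest Universal Expanding Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator is called *expanding* if the widths of its layers never decrease. With a strictly monotone activation and generic weights it embeds the latent cube, so it can reach a closed data manifold only in the limit. We ask how small such a generator can be if it must approximate every data manifold in $\mathbb R^n$ arbitrarily well in the Hausdorff distance. For every $n\ge4$ the answer is two hidden layers, of widths $4$ and $n$. One fixed smooth increasing activation makes this architecture universal, and no continuous monotone activation makes a smaller one universal. The proof rests on a superposition theorem of Kolmogorov type that spends only one neuron on each output. The same theorem shows that, for large $n$, three hidden layers of widths $O(d^2)$, $O(d^3\log n)$ and $n$ approximate every continuous map of the $d$-cube uniformly. For $d\ge2$, two hidden layers never do.

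## 1 Introduction

A generative model maps a latent cube of small dimension into a data space $\mathbb R^n$ of large dimension. Khrulkov and Oseledets (2019) proposed to judge it by the Hausdorff distance between its image and the data manifold. They proved that one sufficiently wide hidden layer makes this distance arbitrarily small. They also singled out expanding networks, showed that these are generically embeddings, and suggested that they might nevertheless approximate arbitrary manifolds. Later work on narrow networks confirms this for several activations, using an unbounded number of layers of full width $n$.

This leaves a basic question: what is the *smallest* expanding architecture that approximates all data manifolds? The last hidden layer must have width $n$, since otherwise the image lies in a hyperplane. It cannot be wider, so exactly one neuron is available for each output coordinate. Constructions based on Kolmogorov's superposition theorem use at least three neurons for each coordinate that they create. One might therefore expect the preceding layer to need a width proportional to $n$.

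We show that it needs width four, whatever the value of $n\ge4$. More precisely, for $n\geq2$ an expanding architecture with at most three hidden layers can be universal if and only if its last hidden layer has width $n$ and is preceded by a hidden layer of width at least four. Among all depths, $(4,n)$ is the unique universal architecture with the fewest neurons. In our construction the four neurons draw a curve in $\mathbb R^3$ which zigzags at many scales, and the wide layer reads the remaining $n-3$ coordinates from the zigzags.

The method also applies when the whole generative map must be approximated, and not only its image. For latent dimension $d\ge2$ and large $n$, the optimal number of hidden layers is then three, and $n+O(d^3\log n)$ neurons suffice.

Our lower bounds hold for all continuous monotone activations. Our upper bounds hold for trainable monotone activations, and also for one specially built fixed activation. We do not bound the weights or consider training.

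## 2 Related work

Building on Teshima et al. (2020), Hwang (2023) proved that leaky ReLU networks of width $n$ approximate diffeomorphisms of $\mathbb R^n$, and hence embeddings of cubes. Yang et al. (2026) also treat ELU and SELU. In these results the number of layers of width $n$ depends on the target and on the accuracy. Topological obstructions for narrow networks appear in Chu and Weinkove (2026) and Ren and Lim (2026).

Maiorov and Pinkus (1999) obtained universal networks of fixed size by combining the theorem of Kolmogorov (1957) with a special activation; see also Guliyev and Ismailov (2016). We use their device for building the activation. Applied to $n$ outputs, their approach needs at least $(2d+1)n$ neurons in the last hidden layer, so it is not expanding. Cheng et al. (2026) find the optimal neuron count for a scalar output, using a discontinuous activation.

Several other ideas are borrowed. Repeatedly reducing the error by a fixed factor is the usual way to prove Kolmogorov's theorem (Lorentz, 1966; Kahane, 1975). Our zigzags are a form of the Venetian blind construction (Falconer, 1986; Chang and Csörnyei, 2019). We analyze them by list scheduling (Graham, 1966) and by a coherence estimate from sparse recovery (Donoho and Elad, 2003).

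## 3 Notation and assumptions

We write $I_d=[-1,1]^d$. The Euclidean norm is $|\cdot|$, the uniform norm of a map is $\|\cdot\|$, and the Hausdorff distance is $d_H$.

An *expanding network* with architecture $(n_1,\dots,n_k)$, $k\ge1$, is a map
$$f_\theta=A_k\circ\sigma\circ A_{k-1}\circ\cdots\circ\sigma\circ A_0:\ I_d\to\mathbb R^n .$$
Here the $A_i$ are affine, $\sigma$ acts on each coordinate, and the hidden widths satisfy $d\le n_1\le\dots\le n_k\le n$. All layers are fully connected, and the output layer is affine.

In a *monotone network* each hidden neuron may have its own continuous nondecreasing activation. Nonincreasing activations reduce to this case by changes of sign. A monotone network is *generic* if its activations are strictly increasing and all minors of its weight matrices are nonzero. Every monotone network is a uniform limit of generic ones.

A family of networks is *universal* if every nonempty compact connected set $\mathcal M\subset\mathbb R^n$ is a Hausdorff limit of images $f_\theta(I_d)$. Our counterexamples will be smooth arcs. Such an arc is a Hausdorff limit of embedded spheres of any given dimension between $1$ and $n-1$, namely boundaries of thin discs around it. The negative results therefore persist if only closed manifolds are allowed as targets.

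## 4 Background

### 4.1 A single activation

The following lemma lets us work with monotone networks throughout.

**Lemma 4.1.** *There is a bounded smooth function $\sigma_*$ with $\sigma_*'>0$ such that every monotone network is a uniform limit of generic networks with the same architecture and activation $\sigma_*$.*

*Proof.* List as $p_1,p_2,\dots$ the polynomials with rational coefficients and positive derivative on $[0,1]$. They are dense among the continuous nondecreasing functions on $[0,1]$. On $[2l,2l+1]$, let $\sigma_*$ be the increasing affine rescaling of $p_l(\cdot-2l)$ with range $[1-\frac1{2l},1-\frac1{2l+1}]$. Extend it to a bounded smooth function with positive derivative.

On a compact interval, every continuous nondecreasing function is then a uniform limit of functions $\alpha\sigma_*(at+b)+\beta$. Approximate each neuron in this way on a neighborhood of its range of inputs, and absorb the constants into the adjacent affine maps. Finally, perturb the weights to make the network generic. ∎

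The approximating networks are smooth embeddings, since each of their layers is one.

Some special choice of activation is unavoidable. For $\tanh$ and a fixed architecture, the number of components of the preimage of a half-space is bounded, by o-minimality (Wilkie, 1996). Hence an arc that crosses a hyperplane transversally sufficiently often cannot be approximated.

### 4.2 Kolmogorov's theorem

We use the following form only in Section 7.

**Theorem 4.1 (Kolmogorov, 1957; see Lorentz, 1966).** *For $d\geq2$ there are continuous increasing functions $\phi_{lp}$, with $0\le l\le2d$ and $1\le p\le d$, such that every continuous function on $I_d$ has the form*
$$\sum_{l=0}^{2d}g_l(u_l(z)),\qquad u_l(z)=\sum_{p=1}^d\phi_{lp}(z_p),$$
*with continuous functions $g_l$.*

## 5 Superposition theorem with one neuron per output

Put $q=1$ if $d=1$, and $q=d+1$ otherwise. Throughout this section $n>m>2q$, and $w_1,\dots,w_n\in\mathbb R^m$ are unit vectors such that
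$$\text{any } m \text{ of them are independent, and }\ |w_i\cdot w_l|<\frac1{2q-1}\ \text{ for } i\ne l. \tag{1}$$
Let $W$ be the $n\times m$ matrix with rows $w_i$. Let
$$R=\Big\{r\in\mathbb R^n:\ \sum_i r_iw_i=0\Big\}$$
be the space of relations, and let $P$ be the orthogonal projection onto $R$. Thus $\dim R=n-m$ and $PW=0$. A *ridge map* is a map of the form
$$H(x)=\big(h_1(w_1\cdot x),\dots,h_n(w_n\cdot x)\big),\qquad h_i\in C_c^\infty(\mathbb R).$$
We will show that, after a small perturbation of a given map $X:I_d\to\mathbb R^m$, the composition $PH(X)$ can approximate any continuous map into $R$.

Let $r\in R$ be nonzero. Taking the inner product of $\sum_i r_iw_i=0$ with $w_l$ gives $(2q-1)|r_l|<\|r\|_1-|r_l|$. Hence $2q\|r\|_\infty<\|r\|_1$. Set
$$\Theta(r)=\max\{\|r\|_1/m,\ \|r\|_\infty\}.$$
By compactness there is $\alpha<1$ with $2q\,\Theta(r)\le\alpha\|r\|_1$ on $R$. Fix a positive integer $T$ so large that $\kappa=T-(T+1)\alpha$ is positive. The *budget* $B(r)=(T+1)\Theta(r)$ then satisfies
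$$2qB(r)\le(T-\kappa)\|r\|_1\qquad(r\in R). \tag{2}$$

The construction has $N=nT$ steps, which run $T$ times through the vectors $w_i$. Let $i(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$, and put $\lambda_j(x)=w_{i(j)}\cdot x$. For a given $r\in R$, step $j$ has *price* $\rho_j=|r_{i(j)}|$.

At step $j$ we will replace each edge of a polygon by a zigzag. New edges on which $\lambda_j$ is constant are free, and the others pay $\rho_j$. The directions that can complete all steps after the $j$th with remaining budget $c$ form a subspace $F_j(c)$. Formally, $F_N(c)=\mathbb R^m$ for $c\ge0$, $F_N(c)=0$ for $c<0$, and
$$F_{j-1}(c)=F_j(c-\rho_j)+\big(F_j(c)\cap\ker\lambda_j\big). \tag{3}$$
By induction, $F_j$ is a nondecreasing right-continuous step function of $c$. It vanishes for $c<0$ and equals $\mathbb R^m$ for large $c$. Also $F_{j-1}(c)\subset F_j(c)$.

**Lemma 5.1.** *For every $r\in R$ we have $F_0(B(r))=\mathbb R^m$.*

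*Proof.* Let $b_j$ be the least $c$ such that $\lambda_j$ does not vanish on $F_j(c)$, and put $J_j=[b_j,b_j+\rho_j)$. Considering $c<b_j$, $c\in J_j$ and $c\ge b_j+\rho_j$ separately in (3), we get
$$F_{j-1}(c)=\begin{cases}F_j(c)\cap\ker\lambda_j,&c\in J_j,\\ F_j(c),&c\notin J_j.\end{cases}$$
Hence for $c\ge0$,
$$F_j(c)=\bigcap\{\ker\lambda_l:\ l>j,\ c\in J_l\}. \tag{4}$$

Let $a_j$ be the least $c$ with $F_j(c)\neq0$. By (4), each point of $[0,a_j)$ lies in at least $m$ of the intervals $J_l$ with $l>j$. Therefore
$$ma_j\le\sum_{l>j}\rho_l .$$
For $c\ge a_j$, at most $m-1$ distinct vectors $w_i$ occur in (4). By (1), $\lambda_j$ can then vanish on $F_j(c)$ only if $c\in J_l$ for some $l>j$ with $i(l)=i(j)$.

Write $\Theta=\Theta(r)$. We show by induction on $p\ge1$ that $b_j\le p\Theta$ whenever $j>N-pn$. For such $j$ we have $a_j\le p\|r\|_1/m\le p\Theta$. Every $l>j$ with $i(l)=i(j)$ satisfies $l>N-(p-1)n$. If $p=1$ there is no such $l$. Otherwise $J_l\subset[0,p\Theta)$, by the induction hypothesis and $\rho_l\le\Theta$. Thus $\lambda_j$ does not vanish on $F_j(p\Theta)$, as claimed.

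All the intervals $J_j$ therefore lie in $[0,(T+1)\Theta)$, and (4) gives the result. ∎

We now build the zigzags for several segments at once.

**Lemma 5.2.** *Let $\mathcal A$ be a finite set, let $v_a\in\mathbb R^m$ and $r_a\in R$ for $a\in\mathcal A$, and let $0<\eta<1$. There are continuous curves $Y_a:[0,1]\to\mathbb R^m$, sets $G_{a,j}\subset[0,1]$ containing $0$ and $1$, and, for each $j$, pairwise disjoint compact sets $K_{j,C}\subset\mathbb R$ indexed by $C\subset\mathcal A$, with the following properties.*

1. *$|Y_a(s)-sv_a|<\eta$ for all $a$ and $s$.*
2. *For all $a$ and $s$, the steps $j$ with $s\notin G_{a,j}$ have total price at most $B(r_a)$, where prices are computed from $r_a$.*
3. *If $s_a\in G_{a,j}$ for all $a$, then $\lambda_j\big(\sum_aY_a(s_a)\big)\in K_{j,C}$ for some $C$ with*
$$\{a:s_a\ge\eta\}\subset C\subset\{a:s_a>0\}. \tag{5}$$

*Proof.* Fix $\eta>t_0>t_1>\dots>t_N=0$. We construct polygonal curves $Y_a^j$ which vanish on $[0,t_j]$. The interval $[t_j,1]$ is divided into closed *edges*, on each of which $Y_a^j$ is affine. Prices and subspaces for the curve $a$ are computed from $r_a$. Each edge carries a remaining budget $c\ge0$, subject to two conditions:

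- the increment of $Y_a^j$ along the edge lies in $F_j(c)$;
- for each $s$ in the edge, the steps $l\le j$ with $s\notin G_{a,l}$ have total price at most $B(r_a)-c$.

The curve $Y_a^0$ has one edge, from $0$ to $v_a$, with budget $B(r_a)$. Lemma 5.1 allows this. We take $t_0$ so small that $|Y_a^0(s)-sv_a|<\eta/2$. Step $j$ has three parts.

*Zigzag.* Consider an edge with budget $c$ and increment $v\in F_{j-1}(c)$. By (3),
$$v=v'+v'',\qquad v'\in F_j(c-\rho_j),\quad v''\in F_j(c)\cap\ker\lambda_j .$$
If $v'=0$, keep the edge and call it *flat*. Otherwise $c\ge\rho_j$. In that case divide the edge into $2M$ equal parts, with increments alternately $v'/M$ and $v''/M$ and budgets alternately $c-\rho_j$ and $c$. Call the parts of the second kind flat. For large $M$ this changes the curve arbitrarily little. Let $Z_a$ be the finite set of values of $\lambda_j$ at the resulting vertices. It contains $0$.

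*Shift.* Translate the curve on $[t_{j-1},1]$ by a small vector $\tau_a$. On $[t_j,t_{j-1}]$ insert an edge from $0$ to $\tau_a$ with budget $B(r_a)$, and treat it as above with $M=1$. This is possible because $F_{j-1}(B(r_a))=\mathbb R^m$. We choose the splitting of $\tau_a$ to depend linearly on $\tau_a$, so that the inserted piece is small. This defines $Y_a^j$.

Let $G_{a,j}$ be the union of $[0,t_j]$, the flat edges and $\{1\}$. Both conditions on edges are preserved. For the inserted piece, note that $[t_j,t_{j-1}]\subset G_{a,l}$ for all $l<j$.

*Separation.* For $s\in G_{a,j}$, the value $\lambda_j(Y_a^j(s))$ is zero if $s\le t_j$, and lies in $Z_a+\lambda_j(\tau_a)$ otherwise. So if $s_a\in G_{a,j}$ for all $a$, then
$$\lambda_j\Big(\sum_aY_a^j(s_a)\Big)\in Z_{j,C}:=\sum_{a\in C}\big(Z_a+\lambda_j(\tau_a)\big),\qquad C=\{a:s_a>t_j\}.$$
This set $C$ satisfies (5). The finite sets $Z_{j,C}$ are pairwise disjoint unless $(\tau_a)_{a\in\mathcal A}$ lies in one of finitely many hyperplanes. We choose the shifts outside these hyperplanes. Let $K_{j,C}$ be the closed $\eta_j$-neighborhood of $Z_{j,C}$, with $\eta_j>0$ so small that these sets are still disjoint.

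The change at each step can be made arbitrarily small once the previous steps are complete. We can therefore ensure that each curve moves by less than $\eta/2$ in total, and by less than $\eta_j/|\mathcal A|$ after step $j$. The curves $Y_a=Y_a^N$ then have all three properties. ∎

Since the budget is less than half of the total price, the zigzags give a ridge map that correlates with the target at every point.

**Lemma 5.3.** *Let $X_0:I_d\to\mathbb R^m$ and $g:I_d\to R$ be continuous, and let $\delta>0$. There are a continuous map $X$ with $\|X-X_0\|<\delta$ and a ridge map $H$ with all $|h_i|\le T$ such that*
$$g(z)\cdot H(X(z))\ge\kappa|g(z)|-\delta\qquad(z\in I_d).$$

*Proof.* Triangulate $I_d$ with vertices $z_a$, $a\in\mathcal A$, and simplices of diameter at most $h$. Let $\omega$ be the maximum of $\|g(z)-g(z')\|_1$ over $|z-z'|\le h$. Choose $h$ so small that $5N\omega\le\delta$ and the piecewise affine interpolant of $X_0$ is within $\delta/2$ of $X_0$.

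We write this interpolant as $\sum_as_a(z)v_a$, and attach a point $z_C$ to each nonempty $C\subset\mathcal A$, as follows.

- If $d\ge2$, the $s_a$ are the hat functions and $v_a=X_0(z_a)$. The point $z_C$ is any $z_a$ with $a\in C$.
- If $d=1$, order the vertices as $z_0<z_1<\cdots$. Put $s_0\equiv1$ and $v_0=X_0(z_0)$. For $a\ge1$, let $s_a$ rise linearly from $0$ to $1$ on $[z_{a-1},z_a]$ and be constant on either side, and put $v_a=X_0(z_a)-X_0(z_{a-1})$. Set $z_C=z_{\max C}$.

In both cases at most $q$ of the numbers $s_a(z)$ lie in $(0,1)$. Call the corresponding indices *active* at $z$. They satisfy $|z_a-z|\le h$. Moreover, if $\eta\le1/(d+1)$, then every $C$ satisfying (5) for the numbers $s_a(z)$ is nonempty and has $|z_C-z|\le h$.

Apply Lemma 5.2 with $r_a=g(z_a)$ and $\eta<\min\{1/(d+1),\ \delta/(2|\mathcal A|)\}$. Put
$$X(z)=\sum_aY_a(s_a(z)).$$
Then $\|X-X_0\|<\delta$. Choose $p_j\in C_c^\infty(\mathbb R)$ with $|p_j|\le1$ and $p_j=\operatorname{sign}g_{i(j)}(z_C)$ on $K_{j,C}$ for each nonempty $C$. Set $h_i=\sum_{i(j)=i}p_j$. Then $|h_i|\le T$ and
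$$g(z)\cdot H(X(z))=\sum_{j=1}^Ng_{i(j)}(z)\,p_j\big(\lambda_j(X(z))\big).$$

Fix $z$. Call $j$ *good* if $s_a(z)\in G_{a,j}$ for all $a$, and *bad* otherwise. By property 3, the term of a good step is at least $|g_{i(j)}(z)|-2\omega$. The term of a bad step is at least $-|g_{i(j)}(z)|$.

Only an active index can make a step bad, since $0,1\in G_{a,j}$. Property 2 and inequality (2) therefore give
$$\sum_{j\text{ bad}}|g_{i(j)}(z)|\le\sum_{a\text{ active}}B(r_a)+N\omega\le\frac{T-\kappa}2\big(\|g(z)\|_1+\omega\big)+N\omega .$$
Since $\sum_j|g_{i(j)}(z)|=T\|g(z)\|_1$, we conclude that
$$g(z)\cdot H(X(z))\ge T\|g(z)\|_1-2N\omega-2\sum_{j\text{ bad}}|g_{i(j)}(z)|\ge\kappa\|g(z)\|_1-5N\omega .$$
This is at least $\kappa|g(z)|-\delta$. ∎

**Theorem 5.1 (Superposition with One Neuron per Output).** *Assume (1). For all continuous maps $X_0:I_d\to\mathbb R^m$ and $g:I_d\to R$, and every $\varepsilon>0$, there are a continuous map $X$ and a ridge map $H$ such that*
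$$\|X-X_0\|<\varepsilon,\qquad\|PH(X)-g\|<\varepsilon .$$

*Proof.* Start with $H_0=0$. Given $X_l$ and $H_l$, put $e_l=g-PH_l(X_l)$ and $\mu=\|e_l\|$. We stop if $\mu=0$. Otherwise apply Lemma 5.3 to $X_l$ and $e_l$ with $\delta\le\kappa\mu/2$, obtaining $X_{l+1}$ and $H$.

Let $\beta=\kappa\mu/(2nT^2)$. Since $e_l$ takes values in $R$, at every point we have
$$|e_l-\beta PH(X_{l+1})|^2\le|e_l|^2-2\beta\kappa|e_l|+2\beta\delta+\beta^2nT^2 .$$
As $2\beta\kappa\le\mu$, the function $x^2-2\beta\kappa x$ attains its maximum on $[0,\mu]$ at $x=\mu$. So the right side is at most
$$\mu^2-\tfrac12\beta\kappa\mu=\vartheta^2\mu^2,\qquad\vartheta=\Big(1-\frac{\kappa^2}{4nT^2}\Big)^{1/2}<1 .$$

Put $H_{l+1}=H_l+\beta H$. Since $H_l$ is uniformly continuous, we could choose $\delta<2^{-l-1}\varepsilon$ so small that
$$\|H_l(X_{l+1})-H_l(X_l)\|\le(1-\vartheta)\mu/2 .$$
Then $\|e_{l+1}\|\le\frac{1+\vartheta}2\|e_l\|$. After finitely many iterations the error is below $\varepsilon$, and the total displacement of $X_0$ is below $\varepsilon$. ∎

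## 6 The smallest universal generator

### 6.1 Construction

Theorem 5.1 says that a single layer of width $n$ can supply $n-m$ missing coordinates.

**Lemma 6.1.** *Assume (1). Every continuous map $f:I_d\to\mathbb R^n$ is a uniform limit of maps $A\,\psi(WX(z))$. Here $X:I_d\to\mathbb R^m$ is smooth, $\psi$ applies a continuous increasing function to each coordinate, and $A$ is linear.*

*Proof.* Identify the output space isometrically with $\mathbb R^m\times R$, and write $f=(X_0,g)$. Take $X$ and $H$ from Theorem 5.1. Both inequalities are strict, so we may assume that $X$ is smooth.

For small $\tau>0$ the functions $\psi_i(s)=s+\tau h_i(s)$ are increasing, and $\psi(Wx)=Wx+\tau H(x)$. Let $W^+$ be a left inverse of $W$, and put $Ay=(W^+y,\ \tau^{-1}Py)$. Then
$$A\,\psi(WX)=\big(X+\tau W^+H(X),\ PH(X)\big),$$
which tends uniformly to $(X,PH(X))$ as $\tau\to0$. ∎

**Theorem 6.1 (Universality with Four Neurons and One Wide Layer).** *If $k\ge2$, $n_{k-1}\ge4$ and $n_k=n$, then the expanding networks with architecture $(n_1,\dots,n_k)$ and activation $\sigma_*$ are universal. The approximating networks can be chosen to be smooth embeddings.*

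*Proof.* Let $\mathcal M$ be compact and connected. Its open $\varepsilon$-neighborhood is path connected. It therefore contains a curve $\gamma:[-1,1]\to\mathbb R^n$ through a finite $\varepsilon$-net of $\mathcal M$, and the image of $\gamma$ is within $\varepsilon$ of $\mathcal M$ in the Hausdorff distance. It suffices to approximate $z\mapsto\gamma(z_1)$ uniformly.

Apply Lemma 6.1 to $\gamma$, so that $q=1$, with $m=3$. Condition (1) holds when $w_i$ is the normalization of $(1,i,i^2)$. We obtain a smooth curve $X$ in $\mathbb R^3$ with $A\psi(WX)$ close to $\gamma$.

Let the first $k-2$ hidden layers, if there are any, pass on the number $t=z_1$. In layer $k-1$ use the four functions
$$t,\qquad t+\tau X_1(t),\qquad t+\tau X_2(t),\qquad t+\tau X_3(t).$$
For small $\tau>0$ they are increasing on $[-1,1]$, and $WX(t)$ is a linear function of them. The last hidden layer applies $\psi$, and the output layer applies $A$. Unused neurons receive zero outgoing weights. Lemma 4.1 completes the proof. ∎

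### 6.2 Obstructions

To show that these widths cannot be reduced, we restrict a network to a straight segment of the latent cube. For a curve $u$, a *chord* is a vector $u(t)-u(s)$ with $s<t$.

**Lemma 6.2.** *Let $\Gamma:[0,1]\to\mathbb R^n$ be an embedded arc. Let $U_1<\dots<U_p$ be disjoint closed intervals in $(0,1)$, and let $\eta>0$. If $f$ is continuous and $d_H(f(I_d),\Gamma)$ is small enough, then the restriction $\gamma$ of $f$ to some straight segment has the following properties.*

- *$|\gamma(0)-\Gamma(0)|<\eta$, and $\|\gamma-\Gamma\circ\chi\|<\eta$ for a continuous function $\chi$.*
- *There are intervals $V_1<\dots<V_p$ such that $\chi$ maps $V_l$ onto $U_l$, left end to left end and right end to right end.*

*Proof.* Extend $\Gamma^{-1}$ to a continuous map $\pi:\mathbb R^n\to[0,1]$. Join two latent points whose images are close to the two ends of $\Gamma$, and put $\chi=\pi\circ\gamma$. Uniform continuity near $\Gamma$ gives the first property. It also shows that $\chi$ starts to the left of $U_1$ and ends to the right of $U_p$.

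Let $V_l$ end when $\chi$ first reaches the right end of $U_l$. Let it begin at the last earlier time at which $\chi$ equals the left end of $U_l$. ∎

Our test arc contains a clasp in approximately every possible position.

**Lemma 6.3.** *For $n\ge3$ there are a smooth arc $\Gamma\subset\mathbb R^n$ and $\varepsilon>0$ with the following property. If $f$ is continuous and $d_H(f(I_d),\Gamma)<\varepsilon$, then the restriction $\gamma$ of $f$ to some straight segment satisfies:*

*(∗) Let $L:\mathbb R^n\to\mathbb R^3$ be a linear surjection. Let $u$ be a continuous curve in $\mathbb R^3$ whose chords have, coordinate by coordinate, the same signs as the corresponding chords of $L\gamma$. Then every $v\in\mathbb R^3$ with no zero coordinate is a positive multiple of a chord of $u$.*

*Proof.* For an orthonormal triple $e_1,e_2,e_3$, consider the arcs
$$S(a)=ae_1+2a^2e_3,\qquad S'(b)=be_2+(1-2b^2)e_3,\qquad a,b\in[-1,1].$$
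In these coordinates, $S'(b)-S(a)$ equals
$$\Delta(a,b)=(-a,\ b,\ 1-2a^2-2b^2).$$
We have $1/2\le|\Delta|<4$, and $\Delta_3\le-1$ on the boundary of the square. The positive third axis is met once, transversally. Thus $\Delta$ represents a generator of
$$H_2\big(\mathbb R^3\setminus0,\ \{x_3<0\}\big)\cong\mathbb Z .$$

Regard triples as $3\times n$ matrices, and choose a finite $\frac1{20}$-net of them in the operator norm. Translate the corresponding pairs of arcs apart. Join them into one smooth arc $\Gamma$ which contains them in its interior and runs through each $S$ before its partner $S'$. Take $\varepsilon$ and $\gamma$ from Lemma 6.2, applied to these subarcs with $\eta=\frac1{10}$.

Let $L$, $u$ and $v$ be given. After changing signs of coordinates, we may assume that all $v_i>0$. Choose an orthonormal basis $e'_1,e'_2,e'_3$ of the row space of $L$, with $e'_3$ a positive multiple of $L_1+L_2+L_3$. Take a triple of the net within $\frac1{20}$ of this basis. Let $V<V'$ be the time intervals in which $\gamma$ follows its two arcs.

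On $V\times V'$, the $e'$-coordinates of $\gamma(t)-\gamma(s)$ differ from a reparametrization of $\Delta$ of degree $\pm1$ by at most $\frac4{20}+\frac2{10}<\frac12$. They therefore represent a generator as well.

Put $\Omega=\mathbb R^3\setminus[0,\infty)v$. This set is contractible and contains the half-space $\{x_1+x_2+x_3<0\}$. Hence the map $(s,t)\mapsto L\gamma(t)-L\gamma(s)$ on $V\times V'$ represents a generator of $H_2(\mathbb R^3\setminus0,\Omega)$.

The straight homotopy from this map to $u(t)-u(s)$ preserves the sign of every coordinate. So it never vanishes. On the boundary of $V\times V'$ it always has a negative coordinate, and so it stays in $\Omega$ there. Thus $u(t)-u(s)$ also represents a generator. Its image cannot lie in $\Omega$, so it meets the ray through $v$. ∎

**Theorem 6.2 (Necessary Widths).** *Let $n\ge3$. If the monotone expanding networks with architecture $(n_1,\dots,n_k)$ are universal, then $k\ge2$, $n_k=n$, and one of the following holds:*

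- *$n_{k-1}\ge4$;*
- *$k\ge4$ and $n_{k-2}=n_{k-1}=3$.*

*Proof.* Take a generic network whose image is within $\varepsilon$ of the arc of Lemma 6.3, and let $\gamma$ satisfy (∗). If $n_k<n$, then some nonzero linear functional is constant on $\gamma$. This contradicts (∗) with $u=L\gamma$, where $L$ has that functional as a row.

So $n_k=n$ and the output layer is invertible. The first three neurons of the last hidden layer thus have values $L\gamma+\text{const}$, with $L$ surjective. Let $u$ be the curve formed by their inputs. The activations are strictly increasing, so (∗) applies, and the chords of $u$ point in a dense set of directions.

If $k=1$, then $u$ is a straight segment. If $n_{k-1}\le2$, then $u$ lies in a plane. Both are impossible.

Suppose now that $n_{k-1}=3$. The output of layer $k-1$ is an invertible affine image of $u$, so its chords meet all eight open octants. The same then holds for the input $u'$ of that layer. Consequently no nonzero linear functional of $u'$ is monotone. This excludes three cases:

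- $k=2$, where $u'$ is a straight segment;
- $n_{k-2}\le2$, where $u'$ lies in a plane;
- $k=3$ and $n_1=3$, where each neuron of the first layer is monotone along the segment and is a nonconstant affine function of $u'$.

Only the second alternative of the theorem remains. ∎

**Planar case.** In the plane no depth is enough, by a standard count of rotation.

**Proposition 6.1.** *For $n=2$ no expanding architecture is universal, even for monotone networks.*

*Proof.* Restrict a generic network with $k$ hidden layers to a straight segment. At each planar stage the curve is injective, so its chords have a continuous argument on $\{s<t\}$. At the first planar stage this argument is constant.

A layer of activations preserves the signs of the coordinates of each chord. It therefore changes each argument by less than $\pi/2$. An invertible linear map commutes with $x\mapsto-x$, so it takes an interval of arguments of length at most $j\pi$ to another such interval, for every integer $j$. Hence the arguments of the chords of the output $\gamma$ vary by at most $k\pi$.

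Now apply Lemma 6.2 to the spiral $\Gamma(s)=se^{is}$, $0\le s\le(k+3)\pi$, with $U_1=[\pi,(k+2)\pi]$. If the image of the network were close enough to $\Gamma$, the argument of $\gamma(t)-\gamma(0)$ would grow by almost $(k+1)\pi$ on $V_1$. This is a contradiction. ∎

Theorems 6.1 and 6.2 and Proposition 6.1 together answer the question of the introduction.

**Corollary 6.1 (The Smallest Universal Expanding Generator).** *Let $n\ge2$. An expanding architecture with $k\le3$ hidden layers is universal for some continuous monotone activation if and only if*
$$k\ge2,\qquad n_{k-1}\ge4,\qquad n_k=n .$$
*For $n\ge4$ and latent dimension $d\le n$, the least number of hidden neurons in a universal expanding architecture of any depth is $n+\max\{d,4\}$. It is attained only by $(\max\{d,4\},n)$.*

## 7 Approximating the generative map

The networks of Theorem 6.1 essentially use only one latent coordinate. One may instead want to reproduce a given map $f:I_d\to\mathcal M$, such as the exponential map used by Khrulkov and Oseledets (2019). This costs exactly one more hidden layer, and all hidden layers but the last can still be narrow.

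**Theorem 7.1 (Uniform Universality of Expanding Networks).** *Let $d\ge2$ and $n\ge d$, put $m=\lceil4(2d+1)^2\ln n\rceil$, and suppose that $n\ge(2d+1)(m+1)$. Then every continuous map $f:I_d\to\mathbb R^n$ is a uniform limit of smooth embeddings computed by expanding networks with activation $\sigma_*$ and architecture*
$$\big(d(2d+1),\ (2d+1)(m+1),\ n\big).$$

*Proof.* Draw $w_1,\dots,w_n$ independently and uniformly from the unit sphere of $\mathbb R^m$. For $i\neq l$, the probability that $|w_i\cdot w_l|\ge t$ is at most $2e^{-mt^2/2}$ (Ball, 1997, Lemma 2.2). For $t=1/(2d+1)$ this is at most $2/n^2$, and there are fewer than $n^2/2$ pairs. Any $m$ of the vectors are almost surely independent. So (1) holds with positive probability, for $q=d+1$.

By Lemma 6.1, it remains to approximate an arbitrary smooth map $X:I_d\to\mathbb R^m$ by a linear function of the second hidden layer. By Theorem 4.1, each coordinate $X_i$ is close to $\sum_lg_{il}(u_l)$ with smooth functions $g_{il}$.

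Let the first hidden layer compute the $d(2d+1)$ values $\phi_{lp}(z_p)$. For each $l$, let the second hidden layer compute $u_l$ and the $m$ values $u_l+\tau g_{il}(u_l)$. For small $\tau>0$ these are increasing functions of $u_l$ on its range, and each $g_{il}(u_l)$ is a linear combination of them. Lemma 4.1 completes the proof. ∎

**Proposition 7.1.** *For all $n\ge d\ge2$ there is a continuous map $f:I_d\to\mathbb R^n$ at uniform distance at least $1/2$ from every monotone expanding network with at most two hidden layers.*

*Proof.* It suffices to consider generic networks $f_\theta$. For each of them there is a unit vector $e$ such that
$$e\cdot f_\theta=\psi(u),\qquad u(z)=\sum_{j=1}^n\phi_j(a_j\cdot z),$$
with $\psi$ nondecreasing. Indeed, if the output layer is invertible, choose $e$ to recover one neuron of the last hidden layer. Otherwise choose $e$ so that $e\cdot f_\theta$ is constant.

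Pick unit vectors $b_j\perp a_j$, and consider points of the cube of the form
$$z_S=z_0+\rho\sum_{j\in S}3^{-j}b_j,\qquad S\subset\{1,\dots,n\}.$$
The $j$th term of $u$ is constant in the direction $b_j$, so $\sum_S(-1)^{|S|}u(z_S)=0$. Hence $e\cdot f_\theta(z_S)$ cannot have the sign $(-1)^{|S|}$ for all $S$.

We now construct $f$. For any unit vectors $b_j$, the points $z_S$ are at least $\rho3^{-n}$ apart. Take a finite net of tuples of unit vectors $(e,b_1,\dots,b_n)$, with accuracy $3^{-n}/2$ in each vector. For small $\rho$, place the corresponding configurations in disjoint parts of the interior of the cube. For each of them, set $f=(-1)^{|S|}e$ on the closed ball of radius $\rho3^{-n}/4$ about $z_S$. Extend $f$ continuously to $I_d$.

Given a network, take a tuple of the net close to its own tuple, and use the same base point $z_0$. The points $z_S$ of the network then lie in the corresponding balls. With the vector $e$ of the network, we get $(-1)^{|S|}e\cdot f(z_S)>1/2$ for all $S$. Thus $\|f_\theta-f\|<1/2$ would produce the forbidden pattern of signs. ∎

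## 8 Conclusion and future work

In every dimension $n\ge4$, the smallest universal expanding generator has hidden widths $(4,n)$. If layers may shrink, one hidden layer with the $n+1$ neurons $t$ and $t+\tau\gamma_i(t)$ traces any smooth curve $\gamma$. So expansion, and with it generic injectivity, costs only three more neurons. With a suitable activation, the topology of the data does not force a larger architecture.

We have not treated the deep architectures of width three allowed by Theorem 6.2. In particular, for $n=3$ we prove only that at least four hidden layers are needed. We also do not know whether the factor $\log n$ in Theorem 7.1 is necessary. It enters through the coherence bound in (1), which is automatic for curves.
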